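\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\dia}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\title{Ontic and epistemic change without characteristic formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Ditmarsch and Kooi showed that a single update can turn one finite epistemic state into another, up to bisimilarity, provided that the first satisfies a seriality condition and that only finitely many atoms vary in value across the two models. Their proof relies on formulas that characterize states up to bisimilarity. We give a proof of a few lines that needs no such formulas and no auxiliary result. As precondition we take a formula that is true throughout the given serial set and, subject to that, true in as few states as possible. We also give an explicit precondition that depends on the initial model only through a bound on its size. Finally, we give short proofs of their two normal forms for updates, the second of which holds up to the values of auxiliary atoms.
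\end{abstract}

\section{Introduction}

An event may alter what agents believe, and it may alter the facts that their beliefs are about. Dynamic epistemic logic represents both effects, the epistemic and the ontic, by update models with preconditions and postconditions \cite{bms,lcc}. The main theorem of van Ditmarsch and Kooi \cite[Proposition 12]{dk} says that, under a condition on seriality and a condition on atoms, such updates lead from any finite epistemic state to any other, up to bisimilarity. Their idea is to use the target model itself as the update model. What takes work is finding the precondition, as an example shows.

\begin{example}\label{lamp}
The beliefs of Carol ($c$) are given by three states, with arrows $s\to s$, $s\to t$ and $t\to u$. The actual state is $s$, and a lamp is on in all three states. We want to make her uncertain about the lamp. The target has two states, `on' and `off', with universal access. So we try two events that she cannot tell apart: one switches the lamp on and the other switches it off.

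If both events have precondition $\top$, the result contains reachable copies of the dead end $u$, whereas the target has no dead end. The precondition $\dia{c}\top$ removes $u$, but this turns $t$ into a dead end. The precondition $\dia{c}\dia{c}\top$ leaves only $s$, and now the result is the target.
\end{example}

In general we need a \emph{definable} set of states that contains the actual state and has no dead ends. The hypothesis of the theorem supplies such a set $X$, except that $X$ need not be definable. In \cite{dk} this is overcome by describing each state of $X$ up to bisimilarity. Our observation is that no state has to be described. If $\sigma$ is true throughout $X$, then so is $\sigma\wedge\dia{c}\sigma$. Hence a smallest definable set containing $X$ has no dead ends.

Section~\ref{logic} fixes the definitions. Section~\ref{change} has the new proof (Theorem~\ref{main}) and its consequences. Sections~\ref{tf} and~\ref{single}, which are independent of it, treat the two normal forms of \cite{dk}. Section~\ref{other} compares the proof with earlier ones.

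\section{The logic of updates}\label{logic}

\subsection{Language}

We work in the logic of \cite{dk}. Fix a finite set $A$ of agents and a countable set $P$ of atoms. Formulas are given by
\[
\phi ::= \top \mid p \mid \neg\phi \mid \phi\wedge\phi \mid [a]\phi \mid [B^*]\phi \mid [\U,e]\phi ,
\]
where $p\in P$, $a\in A$, $B\subseteq A$, and $(\U,e)$ is an update as defined below. The other connectives and the diamonds are the usual abbreviations.

\subsection{Structures}

\begin{definition}[Epistemic model]
An \emph{epistemic model} $M=(S,R,V)$ has a non-empty set $S$ of states, a relation $R_a$ on $S$ for each agent $a$, and a set $V(p)\subseteq S$ for each atom $p$. For $s\in S$, the pair $(M,s)$ is an \emph{epistemic state}. A set $X\subseteq S$ is \emph{$B$-serial} if for all $t\in X$ and $a\in B$ there is a $u\in X$ with $tR_au$.
\end{definition}

\begin{definition}[Bisimulation]
A non-empty relation between the states of $M$ and of $M'$ is a \emph{bisimulation} if, whenever it links $t$ to $t'$, the following hold for all atoms $p$ and agents $a$.
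\begin{description}
\item[atoms] $t\in V(p)$ iff $t'\in V'(p)$.
\item[forth] If $tR_au$, then $u$ is linked to some $u'$ with $t'R'_au'$.
\item[back] If $t'R'_au'$, then some $u$ with $tR_au$ is linked to $u'$.
\end{description}
States linked by a bisimulation are \emph{bisimilar}. A \emph{bisimulation contraction} is a model in which distinct states are never bisimilar.
\end{definition}

\begin{definition}[Update model]
An \emph{update model} $\U=(\E,\mathsf{R},\pre,\post)$ has a finite non-empty set $\E$ of events, a relation $\mathsf{R}_a$ on $\E$ for each agent $a$, and formulas $\pre(e)$ and $\post(e)(p)$ for each event $e$ and atom $p$. The set $D_e=\{p\mid \post(e)(p)\neq p\}$ of atoms \emph{assigned} by $e$ must be finite. We write $p:=\phi$ for $\post(e)(p)=\phi$. For $e\in\E$, the pair $(\U,e)$ is an \emph{update}.
\end{definition}

An update with a single event, accessible to all agents, is a \emph{public assignment} if its precondition is $\top$. It is the \emph{public announcement} $!\phi$ if its precondition is $\phi$ and it assigns nothing.

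\subsection{Semantics}

Atoms and connectives have their usual meaning. The formula $[a]\phi$ is true in $s$ if $\phi$ is true in all $R_a$-successors of $s$. The formula $[B^*]\phi$ is interpreted in the same way by the reflexive transitive closure of $\bigcup_{a\in B}R_a$. Finally, $(M,s)\models[\U,e]\phi$ iff $(M,s)\models\pre(e)$ implies $(M\otimes\U,(s,e))\models\phi$, for the product defined next. We write $\|\phi\|$ for the set of states of $M$ where $\phi$ is true.

\begin{definition}[Execution]
The states of $M\otimes\U$ are the pairs $(t,e)$ with $(M,t)\models\pre(e)$. There is an $a$-arrow from $(t,e)$ to $(u,f)$ iff $tR_au$ and $e\mathsf{R}_af$. An atom $p$ is true in $(t,e)$ iff $(M,t)\models\post(e)(p)$. If $(M,s)\models\pre(e)$, then $(\U,e)$ is \emph{executable} in $(M,s)$, with \emph{result} $(M\otimes\U,(s,e))$.
\end{definition}

\section{Semantic results}

\subsection{Arbitrary change}\label{change}

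Let $(M,s)$ and $(M',s')$ be finite epistemic states, with $M=(S,R,V)$ and $M'=(S',R',V')$, and let $B=\{a\mid R'_a\neq\emptyset\}$. The two hypotheses of \cite{dk} are:
\begin{itemize}
\item[(i)] The state $s$ belongs to a $B$-serial set $X\subseteq S$.
\item[(ii)] There is a finite $Q\subseteq P$ such that each atom outside $Q$ is either true throughout both models or false throughout both.
\end{itemize}
The following update is that of \cite[Definition 11]{dk}, with the precondition left open.

\begin{definition}[Update model $\U_\sigma$]
For a formula $\sigma$, the update model $\U_\sigma$ has events $S'$ and relations $R'_a$. Every event has precondition $\sigma$. For each $p\in Q$, the event $t'$ assigns $p:=\top$ if $t'\in V'(p)$, and $p:=\bot$ otherwise. No other atoms are assigned.
\end{definition}

\begin{theorem}\label{main}
If finite epistemic states $(M,s)$ and $(M',s')$ satisfy (i) and (ii), then some update is executable in $(M,s)$ with a result bisimilar to $(M',s')$.
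\end{theorem}

\begin{proof}
Among the formulas true throughout $X$, of which $\top$ is one, let $\sigma$ be true in the fewest states of $M$. For $a\in B$, the formula $\sigma\wedge\dia{a}\sigma$ is also true throughout $X$, because $X$ is $B$-serial. It cannot be true in fewer states than $\sigma$, so
\begin{equation}\tag{$*$}
\|\sigma\|\subseteq\|\dia{a}\sigma\| \qquad\text{for all } a\in B.
\end{equation}
The domain of $M\otimes\U_\sigma$ is $\|\sigma\|\times S'$, and it contains $(s,s')$. Link each $(t,t')$ in this domain to $t'$.

\textbf{atoms}: Atoms in $Q$ are assigned their value in $t'$. The others have that value already, by (ii).

\textbf{forth}: An $a$-arrow from $(t,t')$ to $(u,u')$ requires $t'R'_au'$.

\textbf{back}: If $t'R'_au'$, then $a\in B$, so $(*)$ gives a $u\in\|\sigma\|$ with $tR_au$. Then $(u,u')$ is an $a$-successor of $(t,t')$, and it is linked to $u'$.
\end{proof}

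Call a formula chosen as in the first sentence of this proof \emph{tight} for $X$. Any tight formula will do, so the proof also covers the particular update of \cite{dk}. Its precondition is $\bigvee_{u\in X}\delta_u$, where $\delta_u$ is true in $u$ and entails every formula true in $u$. This disjunction is true throughout $X$ and entails every formula true throughout $X$, so it is tight.

The precondition can also be written down without inspecting $M$. As Example~\ref{lamp} suggests, we may keep announcing that there are no dead ends until none are left. Put
\[
\beta=\bigwedge_{a\in B}\dia{a}\top,\qquad \sigma_0=\top,\qquad \sigma_{k+1}=\dia{!\beta}\sigma_k .
\]
The formula $\sigma_n$ contains no atoms, and for a fixed set of agents its length is linear in $n$.

\begin{corollary}\label{uniform}
Fix a finite $(M',s')$, a finite $Q\subseteq P$ and a number $n$. The single update $(\U_{\sigma_n},s')$ is executable, with a result bisimilar to $(M',s')$, in every $(M,s)$ that has at most $n$ states and satisfies (i), and (ii) for this $Q$.
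\end{corollary}

\begin{proof}
The set $S_k=\|\sigma_k\|$ consists of the states that survive $k$ announcements of $\beta$. Thus $S_0=S$, and $S_{k+1}$ consists of the states in $S_k$ that have an $a$-successor in $S_k$ for each $a\in B$. By induction, $X\subseteq S_k$ for all $k$. The sets decrease strictly until they become constant, so $S_n=S_{n+1}$. Hence $\sigma_n$ is true throughout $X$ and satisfies $(*)$. The rest of the proof of Theorem~\ref{main} uses nothing else about $\sigma$.
\end{proof}

We now derive the two corollaries drawn in \cite[Corollaries 13 and 14]{dk}. The hypothesis of the first refers to bisimilarity within $M$, so here we do need the argument of Hennessy and Milner \cite{hm}, which we include.

\begin{corollary}
Let finite $(M,s)$ and $(M',s')$ satisfy (ii). Suppose that $M$ is a bisimulation contraction and that $sR_as$ for all $a\in B$. If $\sigma$ is tight for $\{s\}$, then $M\otimes\U_\sigma$ is isomorphic to $M'$.
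\end{corollary}

\begin{proof}
Write $t\equiv u$ if the states $t$ and $u$ of $M$ satisfy the same formulas. For each state $v$ let $\tau_v$ be tight for $\{v\}$, with $\tau_s=\sigma$. If $\phi$ is true in $v$, then $\|\tau_v\wedge\phi\|=\|\tau_v\|$ by tightness. As this also applies to negations, $\|\tau_v\|$ is the $\equiv$-class of $v$. If $t\equiv u$ and $tR_av$, then $\dia{a}\tau_v$ is true in $t$ and hence in $u$, so $u$ has an $a$-successor equivalent to $v$. The symmetric relation $\equiv$ is therefore a bisimulation, and $\|\sigma\|=\{s\}$. For $X=\{s\}$ the bisimulation in the proof of Theorem~\ref{main} is then a bijection, and so an isomorphism.
\end{proof}

For the second corollary, and only there, we use three standard facts to pass from formulas to models. An agent \emph{occurs} in $\phi$ if it appears in a modality $[a]$ or $[B^*]$ of $\phi$, possibly inside a precondition or postcondition. First, every $\phi$ is equivalent to a formula of propositional dynamic logic (PDL) whose atoms and agents all occur in $\phi$, by the translation in \cite{lcc}. Second, every satisfiable PDL formula has a finite model \cite{fl}. Third, a PDL formula has the same value in bisimilar states, even if \textbf{atoms} is required only for its own atoms \cite{brv}.

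\begin{corollary}
Let $(M,s)$ be finite and let $\phi$ be satisfiable. If $s$ belongs to a set that is serial for the agents occurring in $\phi$, then $(M,s)\models\dia{\U,e}\phi$ for some update $(\U,e)$.\footnote{In \cite{dk} the hypothesis is worded as these agents having `non-trivial beliefs' in $s$. We read this as the seriality condition of the theorem. A successor of $s$ alone would not suffice: if the only arrow is $sR_at$, with $t\neq s$, then no update makes $\dia{a}\dia{a}\top$ true.}
\end{corollary}

\begin{proof}
Take a finite $(M',s')$ satisfying $\phi$, and delete the arrows of the agents that do not occur in $\phi$. Then $\phi$ remains true, and (i) holds. Let $Q$ be the set of atoms of $\phi$. The proof of Theorem~\ref{main} uses (ii) only for atoms outside $Q$. So it still gives a bisimulation for the atoms in $Q$, and $\phi$ is true in $(M\otimes\U_\sigma,(s,s'))$.
\end{proof}

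\subsection{Assigning only true and false}\label{tf}

An event can guess the values that it is about to assign, and check the guess in its precondition. This is the construction of \cite[Section 3.2]{dk}. We only shorten its verification, by noting that it gives an isomorphism.

\begin{definition}[Update model $\U^{\top\bot}$]
Given $\U$, the events of $\U^{\top\bot}$ are the pairs $(e,Y)$ with $e\in\E$ and $Y\subseteq D_e$. There is an $a$-arrow from $(e,Y)$ to $(f,Z)$ iff $e\mathsf{R}_af$. The event $(e,Y)$ assigns $\top$ to the atoms in $Y$ and $\bot$ to those in $D_e\setminus Y$. Its precondition is
\[
\pre(e)\wedge\bigwedge_{p\in Y}\post(e)(p)\wedge\bigwedge_{p\in D_e\setminus Y}\neg\post(e)(p).
\]
\end{definition}

\begin{proposition}
For all $M$ and $\U$, the products $M\otimes\U^{\top\bot}$ and $M\otimes\U$ are isomorphic.
\end{proposition}

\begin{proof}
The event $(e,Y)$ is executable in $t$ iff $e$ is executable in $t$ and $Y=\{p\in D_e\mid (M,t)\models\post(e)(p)\}$. So $(t,(e,Y))\mapsto(t,e)$ is a bijection that respects the valuation. It respects arrows in both directions, since these do not depend on $Y$.
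\end{proof}

\subsection{Assigning one atom at a time}\label{single}

Following \cite[Section 3.3]{dk}, we first store the values to be assigned in auxiliary atoms. We depart from that construction by letting each event record that it has happened. The remaining assignments can then all be public.

\begin{definition}[Sequence for $\U$]\label{seq}
Given $\U$, let $D=\bigcup_{e\in\E}D_e$. Suppose that there are distinct \emph{auxiliary} atoms $r_e$ and $q_{e,p}$, for $e\in\E$ and $p\in D$, that occur in no precondition or assignment of $\U$. (This is always so if $P$ is infinite.) The \emph{sequence for $\U$} consists of:
\begin{enumerate}
\item the public assignments $q_{e,p}:=\post(e)(p)$ and $r_e:=\bot$, one at a time;
\item the update model $\U$, with the assignments of each event $e$ replaced by $r_e:=\top$;
\item the public assignments $p:=\bigvee_{e\in\E}(r_e\wedge q_{e,p})$ for $p\in D$, one at a time;
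\item public assignments of $\bot$ to the auxiliary atoms, one at a time.
\end{enumerate}
\end{definition}

\begin{proposition}\label{one}
Let $\U$ and the auxiliary atoms be as in Definition~\ref{seq}. Each event in the sequence for $\U$ assigns a single atom. Executing the sequence in any $M$ gives $M\otimes\U$, up to isomorphism and the values of the auxiliary atoms. If those atoms are false throughout $M$, their values agree as well.
\end{proposition}

\begin{proof}
Public assignments leave the states and arrows of a model as they are. Step 1 changes only auxiliary atoms, so it does not affect the truth of $\pre(e)$, or of $\post(e)(p)$ for $p\in D$. After step 2 we therefore have the states and arrows of $M\otimes\U$. In the state $(t,e)$, the atom $r_f$ is true iff $f=e$, and $q_{e,p}$ is true iff $(M,t)\models\post(e)(p)$. So step 3 gives each $p\in D$ its value in $M\otimes\U$. Step 4 makes the auxiliary atoms false, and no other atom is ever assigned.
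\end{proof}

\section{Comparison to earlier proofs}\label{other}

\paragraph*{Characteristic formulas}
The statement of Theorem~\ref{main}, the use of the target as update model, and the projection onto the target are all due to van Ditmarsch and Kooi \cite{dk}. For the precondition they appeal to the existence of characteristic formulas for finite models \cite{bm,odds}. They remark that formulas separating the non-bisimilar states of $M$ would be enough. That lighter route still has several steps. One proves that non-bisimilar states of a finite model differ on some formula, forms a conjunction of such formulas for each state, and takes the disjunction over $X$. Since this disjunction defines the closure of $X$ under bisimilarity, one must then check that the closure is again serial.

The three sentences leading to $(*)$ replace all of these steps. They do not mention bisimilarity or equivalence of states, and about the language they use only that it contains $\top$ and is closed under $\wedge$ and $\dia{a}$. Taking a smallest member of a family of sets closed under intersection is of course a familiar device. Our contribution is to notice that the theorem needs nothing more.

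\paragraph*{Refinement and synthesis}
For updates without assignments, the closest later result is that every refinement of a finite model can be obtained, up to bisimilarity, by executing an action model. It is due to van Ditmarsch and French \cite{df}. The arguments for it in \cite[Section 3.4]{rml} and in the survey \cite{tba} again turn the target into an update model and take the preconditions from distinguishing formulas. A proof of Theorem~\ref{main} by way of that result thus contains the step that we have removed. Hales \cite{hales}, and Schl\"ogl, Kuznets and Cignarale \cite{skc}, synthesize updates without assignments from a goal formula rather than from a target model. We know of no earlier proof of Theorem~\ref{main} that does without characteristic or distinguishing formulas.

\paragraph*{Seriality and repeated announcements}
Aucher \cite{aucher} gives conditions under which a given update preserves seriality, and $(*)$ is a simple condition of that kind. The sets $S_k$ in Corollary~\ref{uniform} are the usual approximations to a greatest fixed point. The connection between such approximations and repeated announcements is studied by van Benthem \cite{rational}.

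\paragraph*{Single assignments}
The construction in \cite[Section 3.3]{dk} also overwrites fresh atoms, so the proviso in Proposition~\ref{one} is implicit there. That construction recognizes an event by the stored value of its precondition, which is not enough when preconditions overlap. If two events have precondition $\top$, and one assigns $p:=\neg p$ while the other assigns nothing, then $p$ is flipped after both. The atoms $r_e$ repair this.

\section{Further research}

The proof of Theorem~\ref{main} uses the finiteness of $M$ only to obtain a smallest definable superset of $X$. It would be useful to know natural classes of infinite models in which every serial set lies within a definable serial set. We also leave open which updates can be decomposed into single assignments without auxiliary atoms.

\end{document}
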